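# Limits and Convergence Rates of Repeated Least Squares for Binary Class Probability Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mey and Loog (2019) show by example that truncating a least squares fit can miss class probabilities that the squared hinge loss recovers with the same linear model. We determine how far this example can be pushed. We allow $k$ rounds of least squares, with arbitrary reweighting, relabeling and recalibration based on earlier fits. If the true linear predictor has $L_p$-norm at most $R$, the best worst-case $L_1$-error is of order $\min\{1,Rk^{-2+2/p}\}$ for every $2\le p\le\infty$. For $p<2$ it is exactly $1/2$, whatever the number of rounds. The upper bounds are dimension-free and come from new estimators, which for $p>2$ improve on the rate $R/k$ of accelerated residual fitting. We also show that this improvement is impossible without reweighting.

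## 1 Introduction

A simple way to estimate class probabilities is to regress the labels on the features by least squares and to truncate the result to the admissible range. Mey and Loog (2019, Section 6.5) point out a weakness of this method. If the class probability is itself a truncated linear function, the risk minimizer of the squared hinge loss recovers it, while the truncated risk minimizer of the squared loss may not. Their example has three points.

Such an example invites repairs. One can recalibrate the output, discard the points whose fitted values are out of range, or fit the residuals. Each of these steps can be repeated, and even Newton's method for the squared hinge loss is a sequence of least squares fits. In this paper we ask how much of the error survives $k$ rounds of such repairs.

The answer depends on the tails of the true linear predictor. Suppose that its $L_p$-norm is at most $R\ge2$. In Section 4 we construct distributions on $2k+2$ points that force every $k$-round method to have error of order at least $\min\{1,Rk^{-2+2/p}\}$. For $p<2$ the error comes arbitrarily close to that of the constant guess $1/2$. These bounds hold even for methods designed with full knowledge of the distribution.

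In Section 5 we show that these examples are the worst possible, up to constants that depend only on $p$. For bounded predictors we reach $L_2$-error $O(R/k^2)$, whereas the optimal rate without reweighting is $R/k$. We also show that under a second moment bound reweighting does not speed up logistic regression. Like the example of Mey and Loog, these results concern true risk minimizers. Appendix A carries the rate $R/k^2$ over to finite samples.

## 2 Related Work

Truncated least squares is used for class probability estimation by, among others, Sugiyama (2010). In econometrics the truncated linear model is known as the ramp model. Horrace and Oaxaca (2006) show that least squares is inconsistent in it and suggest trimming. Chen et al. (2026) identify iterated trimming with Newton's method for nonlinear least squares and prove consistency of the global minimizer. Keerthi and DeCoste (2005) give a finitely terminating Newton method for the squared hinge loss. These works do not determine the error after a given number of fits.

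The closest upper bound is due to Agarwal et al. (2014), who learn generalized linear models by repeatedly fitting residuals. In our setting their analysis gives error $O(R/\sqrt k)$, and standard acceleration improves this to $O(R/k)$. We know of no better dimension-free bound. Fast reweighted least squares methods for regression have iteration counts that grow with the dimension or the number of points (Ene and Vladu, 2019; Ene et al., 2025). Carmon et al. (2020) obtain dimension-free counts for the logistic loss by using the stability of its Hessian, a property the squared hinge loss lacks.

Our lower bounds use the classical device of revealing one coordinate per round (Nesterov, 2004). Related bounds are known for second-order methods on general finite sums (Arjevani and Shamir, 2017) and for first-order methods in logistic regression (Ouyang and Squires, 2021). Here a single well-specified distribution has to defeat all weights and targets at once.

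Our upper bounds use matching losses (Auer et al., 1995) and the gradient method of Kim and Fessler (2021). The idea of reading a bound on an unknown solution off a small gradient is inspired by barrier methods and by Chubanov (2015).

## 3 Preliminaries

Let $(X,Y)\sim P$ with $Y\in\{-1,1\}$. We write $\eta(x)=P(Y=1\mid X=x)$ and $m=2\eta-1$, so an estimate $q$ of $m$ gives the estimate $\hat\eta=(1+q)/2$. The hypothesis class $\mathcal F$ is a finite-dimensional linear space of square-integrable functions of $x$. Norms are taken with respect to $P$. We write $\mathbb E_A[Z]=\mathbb E[\mathbf 1_AZ]$ and $u_\pm=\max\{\pm u,0\}$, and we set $\operatorname{sign}0=1$.

### 3.1 Truncated Linear Models

Let $T(v)=\max\{-1,\min\{1,v\}\}$. The inverse link of the squared hinge loss is $(1+T(v))/2$. We adopt the assumption of Mey and Loog for this loss and add a norm bound, with $R\ge2$ throughout.

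**Assumption A$(p,R)$.** There is an $f^*\in\mathcal F$ with $m=T(f^*)$ and $\|f^*\|_p\le R$.

We call $s=f^*-m$ the *overshoot*. It can be positive only where $m=1$ and negative only where $m=-1$. Hence for $q\in[-1,1]$,
$$\Gamma(q):=(q-m)(q-f^*)=(q-m)^2+|q-m||s|,\qquad (q-f^*)^2\le2\Gamma(q)+s^2.\tag{1}$$

### 3.2 Least Squares Schemes

Let $w(x,y)\ge0$ be a bounded weight, write $\|f\|_w^2=\mathbb E[wf^2]$, and let $z(x,y)$ be a target with $\|z\|_w<\infty$. The *fit* is the minimizer of $\|f-z\|_w$ over $\mathcal F$. If there are several, we take the one of least $L_2$-norm.

**Definition 1.** A function is *available* if it is a measurable function of $y$ and of the values at $x$ of the fits from earlier rounds. A *$k$-round scheme* computes in each round finitely many fits with available weights and targets. Its output $\hat\eta(x)$ is a measurable function of the values of all fits at $x$. The scheme is *unweighted* if always $w\equiv1$.

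This covers truncation, recalibration, iterated trimming, residual fitting and iteratively reweighted least squares from a constant start. In the lower bounds all the functions in Definition 1 may be chosen with knowledge of $P$, which also covers line searches. In the upper bounds there is one fit per round, and the functions depend only on $p$, $R$ and the desired accuracy.

## 4 Behavior of Least Squares Schemes

In this section $X=(X_0,\dots,X_{k+1})$ has finite support, $\mathcal F$ consists of the affine functions, and $e_0,\dots,e_{k+1}$ are the unit vectors. We first give a condition under which a scheme cannot reach the last coordinate.

**Lemma 1.** *Suppose that for all $j\ge0$ and $i\ge j+2$,*
$$\mathbb E[X_i\mid Y,X_0,\dots,X_j]=0,\qquad \mathbb E[X_iX_{j+1}\mid Y,X_0,\dots,X_j]=0.\tag{2}$$
*Then the output of every $k$-round scheme is a function of $X_0,\dots,X_k$. For unweighted schemes the second condition can be weakened to $\mathbb E[X_iX_{j+1}]=0$.*

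*Proof.* We show by induction that the fits of the first $j$ rounds depend only on $X_0,\dots,X_j$. For $j=0$ there is nothing to show. If the claim holds for $j$, every weight $w$ and target $z$ of round $j+1$ is a function of $Y,X_0,\dots,X_j$.

Write $f=g+h$, with $g$ affine in $x_0,\dots,x_{j+1}$ and $h$ linear in the other coordinates. The assumptions give $\mathbb E[wh(g-z)]=0$ and $\mathbb E[gh]=0$. Therefore
$$\|f-z\|_w^2=\|g-z\|_w^2+\|h\|_w^2,\qquad\|f\|_2^2=\|g\|_2^2+\|h\|_2^2,$$
and the fit has $h=0$ almost surely. ∎

We now meet condition (2) within the truncated linear model. Rare points far on the correct side of the decision boundary cancel the correlations between neighboring coordinates.

**Theorem 1.** *Let $k\ge1$.*

*(a) For $2\le p\le\infty$ there is a distribution satisfying A$(p,R)$ on which every $k$-round scheme has*
$$\|\hat\eta-\eta\|_1\ge\tfrac1{512}\min\{1,Rk^{-2+2/p}\}.$$

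*(b) For $1\le p<2$ and $0<\epsilon<1/2$ there is a distribution satisfying A$(p,R)$ on which every $k$-round scheme has $\|\hat\eta-\eta\|_1\ge1/2-\epsilon$.*

*Proof.* For parameters $\mu,\nu,t>0$ and $\alpha\in(0,2]$, put $f^*(x)=1-\alpha+\alpha\sum_{i\ge1}x_i$ and $m=T(f^*)$. For $1\le j\le k$ let
$$a_j=\nu/\mu+t+(1+2t)(k-j),\qquad b_j=a_j(a_j+1)/t\ge1.$$
The distribution of $X$ is as follows.

| Point | Mass | $f^*$ |
|---|---|---|
| $(a_j+1)e_j-a_je_{j+1}$ | $\mu$ | $1$ |
| $b_j(e_j+e_{j+1})$ | $\mu t/b_j$ | $1+\alpha(2b_j-1)$ |
| $e_{k+1}$ | $\nu$ | $1$ |
| $0$ | the rest | $1-\alpha$ |

If $i\ge j+2$ and $X_i\ne0$, then $Y=1$ and $X_0=\dots=X_j=0$. So it suffices to verify (2) without conditioning. Products of distinct non-neighboring coordinates vanish, and
$$\begin{aligned}
\mathbb E[X_jX_{j+1}]&=\mu\big(tb_j-a_j(a_j+1)\big)=0&&(1\le j\le k),\\
\mathbb E[X_{j+1}]&=\mu(t-a_j)+\mu(a_{j+1}+1+t)=0&&(1\le j<k),\\
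\mathbb E[X_{k+1}]&=\mu(t-a_k)+\nu=0.
\end{aligned}$$
Lemma 1 gives $\hat\eta(0)=\hat\eta(e_{k+1})$, while the true values differ by $\alpha/2$. If the origin has mass at least $\nu$, the error is thus at least $\nu\alpha/2$. For finite $p$ the overshoot satisfies
$$\|s\|_p^p\le\mu t(2\alpha)^p\sum_{j=1}^kb_j^{p-1}.\tag{3}$$

For (a) take $t=1$, $\nu=1/4$ and $\mu=1/(4k)$. Then $a_j=4k+1-3j$ and $6\le b_j\le16k^2$, so the origin has mass above $1/4$. By (3), or directly if $p=\infty$, we have $\|s\|_p\le32\alpha k^{2-2/p}$. The choice $\alpha=\frac1{64}\min\{1,Rk^{-2+2/p}\}$ gives $\|f^*\|_p\le1+R/2\le R$ and error at least $\alpha/8$.

For (b) take $\alpha=2$, $\nu=1/2-\epsilon$, $\mu=\epsilon/k$ and $t\le1$. The origin has mass at least $1-\nu-2\epsilon=\nu$, so the error is at least $\nu$. As $t\to0$ the right side of (3) is $O(t^{2-p})$. Hence $\|f^*\|_p\le2$ for small $t$. ∎

Against unweighted schemes the correlations can be canceled by points that the scheme is able to recognize. These points need not be rare, and so they need not be as far out.

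**Theorem 2.** *For every $k\ge1$ there is a distribution satisfying A$(\infty,R)$ on which every unweighted $k$-round scheme has $\|\hat\eta-\eta\|_1\ge\frac1{128}\min\{1,R/k\}$.*

*Proof.* For $1\le j\le k$ let $a_j=2k-j$ and $c_j=\sqrt{a_j(a_j+1)}$. Give mass $1/4$ to each of $0$ and $e_{k+1}$, mass $1/(4k)$ to each point $(a_j+1)e_j-a_je_{j+1}$, and mass $1/(8k)$ to each point $e_0\pm c_j(e_j+e_{j+1})$. Put
$$f^*(x)=1-\alpha+\alpha\Big(4kx_0+\sum_{i\ge1}x_i\Big),\qquad\alpha=\tfrac1{16}\min\{1,R/k\}.$$
Since $2c_j\le4k-1$, we have $1\le f^*\le1+8k\alpha\le R$ away from the origin.

For $i\ge2$ the coordinate $X_i$ has mean zero on $\{X_0=1\}$ by symmetry. It has mean zero on $\{X_0=0\}$ because $a_j=a_{j+1}+1$ and $a_k=k$. If $i\ge j+2$ and $X_i\ne0$, then $Y=1$ and $X_1=\dots=X_j=0$. This proves the first condition in (2). The choice of $c_j$ gives the weakened second condition. Lemma 1 again yields $\hat\eta(0)=\hat\eta(e_{k+1})$, and the error is at least $\alpha/8$. ∎

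## 5 Convergence of the Estimators

We now construct schemes that match these bounds. With a fixed weight, the speed of convergence is governed by the $L_2$-distance from the starting point to $f^*$. This distance includes the overshoot, which the labels do not reveal. Our schemes push the fit outward, assign probability $0$ or $1$ to the points that move far, and remove them. On the remaining points the overshoot is then small in $L_1$, and by interpolation also in $L_2$.

### 5.1 Using a Fixed Weight

We need two known facts about a convex function $\Phi$ with $L$-Lipschitz gradient on a Euclidean space. Started at distance $D$ from a minimizer, $N$ steps of Nesterov's accelerated method reach suboptimality at most $2LD^2/(N+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). Started at suboptimality $G$, $N$ steps of the method OGM-G reach $\|\nabla\Phi\|^2\le4LG/(N+1)^2$ (Kim and Fessler, 2021, Theorem 6.1). Both methods use one gradient per step, with coefficients that depend only on $L$ and $N$. Running one after the other, as in Remark 3.1 of the latter paper, gives
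$$\|\nabla\Phi\|\le3LD/(N+1)^2.\tag{4}$$

**Lemma 2.** *Let $w$ and $z$ be an available weight and target, and let $f^*\in\mathcal F$ satisfy $\|z-f^*\|_w\le B$ with $B>0$. Let $g(v)=g(x,y,v)$ be available for each $v$, nondecreasing and $w(x,y)$-Lipschitz in $v$, with $|g|$ at most a constant multiple of $w$. Define*
$$Q(f)=\mathbb E[g(f)(f-f^*)].$$
*If $Q\ge-\Delta$ on $\mathcal F$ for some $\Delta>0$, then at most $7+6B/\sqrt\Delta$ fits with weight $w$ produce an available $f\in\mathcal F$ with $Q(f)\le\Delta$.*

*Proof.* Equip $\mathcal F$ with $\|\cdot\|_w$ and identify functions at distance zero. The fit $f_0$ to $z$ is an orthogonal projection, so $\|f_0-f^*\|_w\le B$. Put $\lambda=\Delta/B^2$ and
$$\Phi(f)=\mathbb E\int_0^{f(X)}g(v)\,dv+\frac\lambda2\|f-f_0\|_w^2.$$
This function is strongly convex and has a $(1+\lambda)$-Lipschitz gradient. The gradient is $\lambda(f-f_0)$ plus the fit to the target $g(f)/w$, where $0/0=0$. Each gradient therefore costs one fit. With $r=\|f-f^*\|_w$ we have
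$$\langle\nabla\Phi(f),f-f^*\rangle_w\ge Q(f)+\lambda r^2-\lambda Br.\tag{5}$$

At the minimizer of $\Phi$ this gives $r^2-Br\le B^2$, so $r\le2B$. The minimizer is thus within $3B$ of $f_0$. Start from $f_0$ and take $N=\lfloor3\sqrt{1+1/\lambda}\rfloor$. By (4) we obtain an $f$ with $\|\nabla\Phi(f)\|_w\le\lambda B$. For this $f$, inequality (5) gives
$$Q(f)\le2\lambda Br-\lambda r^2\le\lambda B^2=\Delta.$$
We used $1+2N\le7+6B/\sqrt\Delta$ fits. ∎

**Example: Residual Fitting.** Under A$(2,R)$ take $w=1$, $z=0$, $B=R$ and $g(v)=T(v)-y$. Then $Q(f)\ge\|T(f)-m\|_2^2$. Lemma 2 recovers the known rate $O(R/k)$ with unweighted fits.

### 5.2 Using Trimming

For finite $p$, weights with values $0$ and $1$ suffice.

**Theorem 3.** *Assume A$(p,R)$ with $2\le p<\infty$, and let $0<\epsilon<1$. There is a scheme with at most $C_p(R/\epsilon)^{p/(2p-2)}$ fits and $\|\hat\eta-\eta\|_1\le C_p\epsilon$, where $C_p$ depends only on $p$.*

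*Proof.* Put $\theta=(p-2)/(p-1)\in[0,1)$. Since $\|s\|_p\le R$, Hölder's inequality gives for every set $A$
$$\mathbb E_A[s^2]\le(\mathbb E_A|s|)^\theta R^{2-\theta}.\tag{6}$$
Let $\tau_i=2^i\epsilon$ and $\beta_i=2^{-i(1-\theta)/2}\epsilon$, and let $J$ be the largest index with $\tau_J\le R$. We run phases $i=J,\dots,0$. Before phase $i$ we hold an available set $A$ and function $z$, both depending only on $x$, with
$$\mathbb E_A[(z-f^*)^2]\le B_i^2:=12\tau_i^\theta R^{2-\theta}.\tag{7}$$
Initially $A$ is the whole space and $z=0$. Then (7) holds because $\tau_J>R/2$.

Consider one phase, and write $\tau=\tau_i$ and $\beta=\beta_i$. Let $h$ be the odd function given for $v\ge0$ by
$$h(v)=\min\{v,1-\beta\}+\min\{\beta,(v-1+\beta-\tau)_+\}.$$
It is a truncation with an extra flat piece of length $\tau$ at height $1-\beta$. It is nondecreasing and $1$-Lipschitz, and it satisfies $v(v-h(v))\ge0$ and $(1-|h(v)|)|v-h(v)|\le\beta\tau$. Writing $h=h(v)$, we have
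$$(h-m)(v-f^*)=\Gamma(h)+|\operatorname{sign}v-m|\,|v-h|-(1-|h|)|v-h|.$$

Take $w=\mathbf 1_A$ and $g(v)=\mathbf 1_A(h(v)-y)$. For $f\in\mathcal F$ put $D=A\cap\{|f|>1-\beta+\tau\}$. On $D$ we have $|f-h(f)|\ge\tau$, so
$$Q(f)\ge\mathbb E_A[\Gamma(h(f))]+\tau\,\mathbb E_D|\operatorname{sign}f-m|-\beta\tau.$$
Lemma 2 with $\Delta=\beta\tau$ yields an $f$ with
$$\mathbb E_A[\Gamma(h(f))]\le2\beta\tau,\qquad\mathbb E_D|\operatorname{sign}f-m|\le2\beta.\tag{8}$$
We fix the output $q=\operatorname{sign}f$ on $D$ and continue with the set $A\setminus D$ and $z=h(f)$.

On $A\setminus D$ we have $|z|\le1-\beta$, hence $\Gamma(z)\ge\beta|s|$. So (8) gives $\mathbb E_{A\setminus D}|s|\le2\tau$. By (1), (6) and $\beta\le\tau\le R$,
$$\mathbb E_{A\setminus D}[(z-f^*)^2]\le4\beta\tau+(2\tau)^\theta R^{2-\theta}\le6\tau^\theta R^{2-\theta}.$$
This implies (7) for the next phase.

After phase $0$ we set $q=z$ on the remaining set. By (1) and (8),
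$$\|q-m\|_1\le\sqrt2\,\epsilon+2\sum_i\beta_i\le C_p\epsilon.$$
Phase $i$ uses at most
$$7+6B_i/\sqrt{\beta_i\tau_i}=7+6\sqrt{12}\,(R/\epsilon)^{1-\theta/2}\,2^{-i(1-\theta)/4}$$
fits. Since $J\le\log_2(R/\epsilon)$ and $1-\theta/2=p/(2p-2)\ge1/2$, summing over $i$ proves the claim. ∎

### 5.3 Using Label-Dependent Weights

The two geometric series in this proof diverge at $p=\infty$. To avoid logarithmic factors there, we give little weight to the labels that agree with the current prediction. This also strengthens the guarantee from $L_1$ to $L_2$.

**Lemma 3.** *Assume A$(\infty,R)$ and let $0<\epsilon\le\sqrt R$. Let $q(x)\in[-1,1]$ be available, with $\mathbb E[\Gamma(q)]\le\epsilon^2$. Then $O(\sqrt{R/\epsilon})$ further fits produce an available $q'(x)\in[-1,1]$ with $\mathbb E[\Gamma(q')]\le\epsilon^2/4$.*

*Proof.* Put $b=\epsilon+\epsilon^2$, $\sigma=\operatorname{sign}q$ and $S=\{|q|>1-\epsilon\}$. Define
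$$u=\sigma f^*-1,\qquad d=1-\sigma m=\min\{u_-,2\},\qquad s'=u_--d.$$
Then $|u|\le2R$, $|s|=u_++s'$ and $\Gamma(\sigma)=du_-=d^2+2s'$.

Where $s'>0$ we have $m=-\sigma$, so $s'\le|q-m||s|$. On $S$ we have $d\le|q-m|+\epsilon$, and therefore $du_-\le2\Gamma(q)+2\epsilon^2$. Outside $S$ we have $\epsilon|s|\le\Gamma(q)$. Taking expectations gives
$$\mathbb E_S[du_-]\le4\epsilon^2,\qquad\mathbb E[s']\le\epsilon^2,\qquad\mathbb E_S[u_-]\le2b,\qquad\mathbb E_{S^c}|s|\le\epsilon.\tag{9}$$
The third bound uses $\mathbb E_S[d]\le(\mathbb E_S[d^2])^{1/2}\le2\epsilon$. The only part of the overshoot not yet controlled is $u_+$ on $S$.

*Removal.* Let $\tau_i=2^ib$ and $\delta_i=2^{-i/2}\epsilon^2/256$, and let $J\ge0$ be the least index with $16\tau_J\ge R$. We run phases $i=J,\dots,0$. Before phase $i$ we hold an available set $A\subseteq S$ with $\mathbb E_A[u_+]\le16\tau_i$. Initially $A=S$.

In one phase write $\tau=\tau_i$, $\delta=\delta_i$, $\bar v=\sigma v-1$ and $\rho(t)=\min\{1,t_+\}$. Take $z=\sigma$ and
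$$g(v)=\sigma\mathbf 1_A\Big[(1-\sigma y)\rho\Big(\frac{\bar v}\tau\Big)-\frac\delta\tau\rho\Big(2-\frac{\bar v}\tau\Big)\Big],\qquad w=\mathbf 1_A\Big[\frac{1-\sigma y}\tau+\frac\delta{\tau^2}\Big].$$
The function $g$ is nondecreasing and $w$-Lipschitz, and $|g|\le\tau w$. We have $\mathbb E[1-\sigma Y\mid X]=d$ and $\mathbb E_A|u|\le16\tau+2b\le18\tau$. So (9) gives
$$\|z-f^*\|_w^2=\mathbb E_A\Big[\Big(\frac d\tau+\frac\delta{\tau^2}\Big)u^2\Big]\le\frac{2R(4\epsilon^2+18\delta)}\tau\le\frac{9R\epsilon^2}\tau=:B^2.$$

Note that $\sigma(v-f^*)=\bar v-u$, and that $Y\ne\sigma$ implies $u<0$ almost surely. The first term of $g$ vanishes for $\bar v\le0$ and the second for $\bar v\ge2\tau$. Hence, almost surely and for all $v$,
$$g(v)(v-f^*)\ge\varphi(v):=\mathbf 1_A\Big[(1-\sigma Y)u_-\mathbf 1_{\bar v>\tau}+\frac\delta\tau\big(u_+\mathbf 1_{\bar v\le\tau}-u_--2\tau\big)\Big].\tag{10}$$
For $f\in\mathcal F$ put $D=A\cap\{\sigma f>1+\tau\}$. As $\mathbb E_A[u_-]\le2\tau$,
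$$Q(f)\ge\mathbb E[\varphi(f)]\ge\mathbb E_D[\Gamma(\sigma)]+\frac\delta\tau\mathbb E_{A\setminus D}[u_+]-4\delta.$$
Lemma 2 with $\Delta=4\delta$ yields an $f$ with $\mathbb E_D[\Gamma(\sigma)]\le8\delta$ and $\mathbb E_{A\setminus D}[u_+]\le8\tau$. We set $q'=\sigma$ on $D$ and continue with $A\setminus D$, which meets the requirement of the next phase.

The removed sets contribute at most $8\sum_i\delta_i\le\epsilon^2/8$ to $\mathbb E[\Gamma(q')]$. In phase $i$ we have $B^2/\Delta=576\cdot2^{-i/2}R/b$, and there are $O(1+\log(R/\epsilon))$ phases. Together they use $O(\sqrt{R/\epsilon})$ fits.

*Refitting.* Let $K$ be the set of all points that were not removed, including $S^c$. By (9) and the last phase, $\mathbb E_K|s|\le\epsilon+\epsilon^2+8b=9b$. By (1),
$$\mathbb E_K[(q-f^*)^2]\le2\epsilon^2+9Rb\le10Rb.$$
Put $c=1+\epsilon^2/4$ and $h(v)=T(v/c)$. Take $g(v)=\mathbf 1_K(h(v)-y)$, $w=\mathbf 1_K/c$, $z=q$ and $B^2=10Rb/c\le20R\epsilon$.

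If $|v|>c$, then $(h-m)(v-h)\ge0$. Otherwise $(h-m)(v-h)=(c-1)h(h-m)\ge-\epsilon^2/16$. Hence
$$g(v)(v-f^*)\ge\varphi(v)+\mathbf 1_K(m-Y)(v-f^*),\qquad\varphi(v):=\mathbf 1_K\Big(\Gamma(h(v))-\frac{\epsilon^2}{16}\Big).\tag{11}$$
For $v=f(X)$ the term containing $m-Y$ has mean zero. Lemma 2 with $\Delta=\epsilon^2/16$ therefore yields an $f$ with $\mathbb E_K[\Gamma(h(f))]\le\epsilon^2/8$. This takes $O(\sqrt{R/\epsilon})$ fits, because $B^2/\Delta\le320R/\epsilon$. Setting $q'=h(f)$ on $K$ completes the proof. ∎

**Theorem 4.** *Assume A$(\infty,R)$ and let $0<\epsilon<1$. There is a scheme with $O(\sqrt{R/\epsilon})$ fits and $\|\hat\eta-\eta\|_2\le\epsilon$.*

*Proof.* The estimate $q=0$ has $\mathbb E[\Gamma(q)]=\mathbb E[mf^*]\le R$. Apply Lemma 3 with the parameters $\sqrt R,\sqrt R/2,\dots$ for as long as they exceed $\epsilon$. The costs form a geometric series with sum $O(\sqrt{R/\epsilon})$. The final estimate satisfies $\|q-m\|_2^2\le\mathbb E[\Gamma(q)]\le\epsilon^2$. ∎

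### 5.4 Rate of Convergence

Let $\mathrm{err}_k(p,R)$ be the infimum, over $k$-round schemes, of the supremum of $\|\hat\eta-\eta\|_1$ over all $(P,\mathcal F)$ satisfying A$(p,R)$.

**Corollary 1.** *For all $k\ge1$ and $R\ge2$, with constants depending only on $p$,*
$$\mathrm{err}_k(p,R)=\tfrac12\quad(1\le p<2),\qquad\mathrm{err}_k(p,R)\asymp\min\{1,Rk^{-2+2/p}\}\quad(2\le p\le\infty).$$
*For unweighted schemes the order is $\min\{1,R/k\}$ for every $2\le p\le\infty$.*

*Proof.* The lower bounds are Theorems 1 and 2. The constant $\hat\eta=1/2$ always has error at most $1/2$. In Theorems 3 and 4 take $\epsilon$ to be a large constant multiple of $Rk^{-2+2/p}$, and use the constant estimate if this is at least $1$. For unweighted schemes use residual fitting. ∎

### 5.5 The Logistic Loss

The construction of Section 4 does not rely on the flat parts of $T$. A symmetrized version applies to logistic regression, and in particular to its usual solution by iteratively reweighted least squares.

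**Theorem 5.** *Replace Assumption A by $\eta=1/(1+e^{-f^*})$ with $f^*\in\mathcal F$ and $\|f^*\|_2\le R$. The best worst-case $L_1$-error of a $k$-round scheme is then of order $\min\{1,R/k\}$, with or without weights.*

*Proof.* Now $m=\tanh(f^*/2)$. The upper bound follows as for residual fitting, with $g(v)=\tanh(v/2)-y$.

For the lower bound put
$$\kappa=\tanh\tfrac12,\qquad\alpha=\tfrac19\min\{1,R/k\},\qquad\mu=\frac{\alpha\tanh(\alpha/2)}{2\kappa k}\le\frac{\alpha^2}k,\qquad a_j=4k+1-3j.$$
Let $b_j>0$ solve $b_j/\tanh b_j=a_j(a_j+1)/\kappa$. Since $b/\tanh b\le b+1$, we have $b_j\ge a_j(a_j+1)$.

For $1\le j\le k$, let $Z$ equal $(a_j+1)e_j-a_je_{j+1}$ with probability $\mu$ and $b_j(e_j+e_{j+1})$ with probability $\mu a_j(a_j+1)/b_j^2\le\mu$. Let $Z=\alpha e_{k+1}$ with probability $1/2$, and $Z=0$ otherwise. Set $X=\pm Z$ with an independent fair sign, and $f^*(x)=\sum_ix_i$. Then $\mathbb E[X_iX_j]=0$ for $i\ne j$, and
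$$\begin{aligned}
\mathbb E[X_{j+1}m]&=\mu\kappa(3+a_{j+1}-a_j)=0\qquad(1\le j<k),\\
\mathbb E[X_{k+1}m]&=-k\mu\kappa+\tfrac\alpha2\tanh\tfrac\alpha2=0.
\end{aligned}$$

We have $P(Y=y\mid X)=(1+ym)/2$, and odd functions of $X$ have mean zero. So for $i\ge2$ and $j\ne i$, both $X_i$ and $X_iX_j$ have mean zero given $Y$. As in Theorem 1, the pattern of nonzero coordinates then gives (2). Moreover,
$$\|f^*\|_2^2\le\alpha^2/2+k\mu(1+64k^2)\le66\alpha^2k^2\le R^2.$$
By Lemma 1 the output is the same at the two points $\pm\alpha e_{k+1}$. The error is therefore at least $\frac14\tanh(\alpha/2)\ge\alpha/10$. ∎

## 6 Discussion and Conclusion

We started from the observation of Mey and Loog that truncation does not make the squared loss as good as the squared hinge loss. Corollary 1 measures the gap. No fixed number of refits closes it, and without a second moment bound refitting gives no worst-case advantage over guessing. With exactly two moments, accelerated residual fitting is optimal. With more moments reweighting is strictly faster, and for bounded predictors it doubles the exponent.

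The lower bounds use a dimension that grows with $k$. They concern methods that see the features only through fits, so they do not cover random starting points or weights built from leverage scores. The estimators of Theorems 3 and 4 need to know $R$, and their output is pieced together from several fits. We do not know whether the same rates can be reached by a single truncated linear function. The sharp rate for the logistic model with $p>2$ also remains open.

## References

A. Agarwal, S. Kakade, N. Karampatziakis, L. Song and G. Valiant. Least squares revisited: Scalable approaches for multi-class prediction. ICML, 2014.

Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. ICML, 2017.

P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. NIPS, 1995.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sciences, 2009.

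Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.

K. Chen, R. Martin and J. Wooldridge. Another look at the linear probability model, piecewise linear model, and nonlinear index models. arXiv:2308.15338, version of 2026.

S. Chubanov. A polynomial projection algorithm for linear feasibility problems. Mathematical Programming, 2015.

A. Ene, T. D. Nguyen and A. Vladu. Quasi-self-concordant optimization with Lewis weights. arXiv:2510.22088, 2025.

A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391, 2019.

W. Horrace and R. Oaxaca. Results on the bias and inconsistency of ordinary least squares for the linear probability model. Economics Letters, 2006.

S. Keerthi and D. DeCoste. A modified finite Newton method for fast solution of large scale linear SVMs. JMLR, 2005.

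D. Kim and J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optimization Theory and Applications, 2021. arXiv:1803.06600.

A. Mey and M. Loog. Consistency and finite sample behavior of binary class probability estimation. arXiv:1908.11823, 2019.

Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

Y. Ouyang and T. Squires. Some worst-case datasets of deterministic first-order methods for solving binary logistic regression. Inverse Problems and Imaging, 2021.

M. Sugiyama. Superfast-trainable multi-class probabilistic classifier by least-squares posterior fitting. IEICE Trans. Information and Systems, 2010.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

## A Finite Sample Version of Theorem 4

We show that $O(\sqrt{R/\epsilon})$ empirical fits achieve $\|\hat\eta-\eta\|_2\le\epsilon$ with probability at least $1-\gamma$, using $\dim\mathcal F\cdot\mathrm{poly}(R,1/\epsilon,1/\gamma)$ i.i.d. examples.

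*Proof.* We run each application of Lemma 2 within Lemma 3 on a fresh sample of size $n$, and condition on the earlier samples. By (10) and (11), each application has
$$g(v)(v-f^*)\ge\varphi(v)+\zeta\cdot(v-f^*),$$
where $\zeta=0$ or $\zeta=\mathbf 1_K(m-Y)$, and $\mathbb E[\varphi(f)]\ge-\Delta$ on $\mathcal F$. Lemma 3 uses only that the output satisfies $\mathbb E[\varphi(f)]\le\Delta$, so this is what we have to secure.

Put $\lambda=\Delta/(8B^2)$ and mark empirical quantities by $n$. If $n\ge CR^2\dim\mathcal F/(\gamma\Delta)^2$, then with probability at least $1-\gamma$ we have, for all $f\in\mathcal F$,
$$|(\mathbb E_n-\mathbb E)\varphi(f)|\le\Delta/2,\qquad|\mathbb E_n[\zeta f]|\le\lambda B\|f\|_{w,n},\qquad\|z-f^*\|_{w,n}\le2B.$$
We verify these in turn.

1. The function $\varphi$ is a sum of a nondecreasing and a nonincreasing function of $v$, each bounded by $O(R)$. Composing either with $\mathcal F$ gives a class of pseudo-dimension at most $\dim\mathcal F$. The expected uniform deviation is thus $O(R\sqrt{\dim\mathcal F/n})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1), and Markov's inequality applies.
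2. In the refitting step, the supremum of $\mathbb E_n[\zeta f]^2/\|f\|_{w,n}^2$ is $c$ times the squared empirical norm of a projection of the label noise. Its mean is at most $c\dim\mathcal F/n$. Since $cB^2\le20R^2$, Markov's inequality applies again.
3. In both steps the variable $w(z-f^*)^2$ has mean at most $B^2$ and is bounded by $2B^2R/\Delta$. As $\Delta\le R$, Chebyshev's inequality applies.

On this event, the empirical version of (5) becomes
$$\langle\nabla\Phi_n(f),f-f^*\rangle_{w,n}\ge\mathbb E[\varphi(f)]-\Delta/2+\lambda r^2-3\lambda Br,\qquad r=\|f-f^*\|_{w,n}.$$
At the minimizer $r^2-3Br\le12B^2$, so the minimizer lies within $8B$ of the starting point. By (4), $O(1+B/\sqrt\Delta)$ fits reduce the gradient norm to $\lambda B$. The resulting $f$ satisfies
$$\mathbb E[\varphi(f)]\le\Delta/2+4\lambda Br-\lambda r^2\le\Delta/2+4\lambda B^2=\Delta.$$

The whole scheme has $O(\log^2(R/\epsilon))$ such applications, each with $\Delta=\Omega(\epsilon^{5/2}R^{-1/2})$. Dividing $\gamma$ by their number and taking a union bound completes the proof. ∎
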